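\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dist}{\mathsf{Dist}}

\title{When Are Spectral Basins Tame?\\
Refuting and Repairing the Semantic\\ Characterization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

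\begin{document}
\maketitle

\begin{abstract}
Wyss's \emph{Semantic Characterization Theorem (SCT)} asserts that a
continuous state machine with a compact transfer operator splits into
finitely many spectral basins, each definable in an o-minimal structure and
carrying semialgebraic dynamics. We show that the theorem is false as
stated, so it has no proof at full strength. In our main counterexample the
transition map is affine, the transition density is positive, continuous and
semialgebraic, and there are exactly two nonzero eigenvalues. Yet no
nontrivial partition into spectral basins is definable, even up to null sets.
We then give a short proof of a corrected, weaker theorem. Asymptotic
spectral collapse and approximation by finite Markov chains hold under the
original assumptions. The basins are definable when the transition density
is analytic in the current state.
\end{abstract}

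\section{Introduction}

A language model computes with real vectors and communicates with symbols.
Must its state space break into finitely many simple regions that play the
role of those symbols? Wyss \cite{Wyss} models the system as a Markov chain
on a compact set and labels each state by the leading eigenfunction that is
largest there. The SCT \cite[Theorem~3.2]{Wyss} says that the resulting
regions, the \emph{spectral basins}, are always tame in the sense of
o-minimal geometry.

Our aim was a simpler proof of that theorem. This cannot be achieved for the
statement as given, because it is false. One failure is elementary: a smooth
transition map need not be piecewise semialgebraic, or even definable. The
obvious remedy is to assume that the machine is definable, but that fails
too. We construct a semialgebraic machine whose transfer operator adds one
oscillation each time it is applied, so that its second eigenfunction has
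infinitely many.

What survives has a short proof. On the dynamical side, compactness isolates
finitely many modes, and Fubini's theorem shows that ties between them are
negligible for almost every normalization. On the logical side, the equation
$\phi=\lambda^{-1}P\phi$ passes analyticity from the transition density to
the eigenfunctions in one step. The argument uses no eigenfunction expansion,
no invariant cell decomposition and no lemma of \cite{Wyss}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sct} states the
refutation and the corrected theorem, and proves the latter.
Section~\ref{sec:counter} constructs the counterexamples.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and
the limits of the results. Appendix~\ref{app:tokens} shows that machines
which sample discrete tokens never satisfy the original assumptions.

\section{Preliminaries}\label{sec:prelim}

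\subsection{Continuous State Machines}

\begin{definition}[Continuous state machine, after \cite{Wyss}]
Let $\XX$ be a finite vocabulary and $\dist(\XX)$ its probability simplex. A
\emph{continuous state machine} (CSM) consists of a compact set
$\MM\subset\RR^d$, a control set $\UU\subseteq\dist(\XX)$, a transition map
$T:\MM\times\UU\to\MM$, an initial state, a decoder $O:\MM\to\dist(\XX)$,
and a possibly random policy $\Delta:\dist(\XX)\to\UU$. The map $T$ is $C^1$
in the state and continuous in the control. We write $K(s,\cdot)$ for the law
of the next state $T(s,\Delta(O(s)))$. The \emph{transfer operator} is
\[
(Pf)(s)=\int_\MM f(t)\,K(s,dt).
\]
\end{definition}

\subsection{Assumptions}

\begin{assumption}[The hypotheses of the SCT]
These are the conditions of \cite[Assumption~2.8]{Wyss}.
\begin{itemize}
\item[\textbf{(A1)}] $\MM$ is compact, with normalized Lebesgue measure $\nu$.
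\item[\textbf{(A2)}] The Jacobian of $T$ in the state is uniformly bounded.
\item[\textbf{(A3)}] $T$ is Lipschitz in the state, uniformly in the control.
\item[\textbf{(A4)}] A stochastic machine is ergodic, with a stationary
probability measure $\mu\ll\nu$. For a deterministic machine, empirical
measures converge to an invariant measure $\mu$ on the attractor.
\item[\textbf{(A5)}] $P$ is compact on $L^2(\mu)$, so its eigenvalues tend
to $0$.
\end{itemize}
\end{assumption}

By Jensen's inequality and stationarity, $P$ is a contraction of $L^2(\mu)$
that fixes constants and preserves means. Under (A5), list its nonzero
eigenvalues $\lambda_1=1,\lambda_2,\dots$ by decreasing modulus, each repeated
according to the dimension of its eigenspace. A finite list is continued by
zeros. Fix linearly independent eigenfunctions $\phi_1=1,\phi_2,\dots$ for the
nonzero eigenvalues. When every $K(s,\cdot)$ has a density in $L^2(\mu)$, we
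use the everywhere defined representatives $\lambda_j^{-1}P\phi_j$. Otherwise
we fix any Borel representatives.

Basins depend on how the eigenfunctions are scaled, which \cite{Wyss} leaves
open. We record the scaling by weights.

\begin{definition}[Spectral basins]
For $c\in(0,\infty)^r$, the \emph{basin} $\BB_i(c)$ is the set of $s\in\MM$
for which $i$ is the least index maximizing $c_j|\phi_j(s)|$ over $j\le r$.
The \emph{tie set} $Z(c)$ is the set of $s$ with more than one maximizing
index. Boundaries of basins are taken relative to $\MM$.
\end{definition}

An expansion of the real field is \emph{o-minimal} if each of its definable
subsets of $\RR$ is a finite union of points and intervals. The structure
$\Ran$ is obtained by adjoining the restrictions to $[-1,1]^m$ of all real
functions analytic near that cube. For the logical part of the corrected
theorem we add one hypothesis.

\begin{assumption}[Analytic density]\leavevmode
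\begin{itemize}
\item[\textbf{(A6)}] The machine is stochastic, $\MM$ is definable in $\Ran$,
and $K(s,dt)=h(s,t)\,\mu(dt)$ for all $s\in\MM$. For some open
$\Omega\subseteq\mathbb C^d$ containing $\MM$, the density $h$ extends to a
Borel function on $\Omega\times\MM$ that is holomorphic in $s$ and satisfies
$|h(s,t)|\le H(t)$ with $H\in L^2(\mu)$.
\end{itemize}
\end{assumption}

\begin{example}[A recurrent network with Gaussian noise]\label{ex:gauss}
Let $\MM=[-1,1]^d$, let $F$ be an $\RR^d$-valued map analytic near $\MM$, and
let the next state be $\tanh(F(s)+\xi)$, with $\xi$ standard Gaussian. This is
a CSM satisfying (A1)--(A3): take for $\UU$ an affine copy of $\MM$, and set
$u=\tanh\xi$ and $T(s,u)=(u+\tanh F(s))/(1+u\tanh F(s))$ componentwise.

In the coordinate $z=\operatorname{artanh}t$ the transition density lies
between $C^{-1}e^{-|z|^2/2-R|z|}$ and $Ce^{-|z|^2/2+R|z|}$, for suitable
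constants $C,R$. The upper bound holds in modulus also for complex $s$ near
$\MM$. The lower bound gives (A4) by Doeblin's argument, recalled in
Lemma~\ref{lem:realize}, and the density of $\mu$ inherits both bounds. So
(A6) holds with $H=C^2e^{2R|z|}$. Then $P$ is Hilbert--Schmidt, which gives
(A5).
\end{example}

\subsection{Classical Tools}

Besides basic analysis, we use three standard facts.
\begin{itemize}
\item[\textbf{(F1)}] \emph{Riesz--Schauder theory}
\cite[Chapter~VII]{Conway}. Let $P$ be a compact operator on a complex Hilbert
space, with no eigenvalue of modulus $\epsilon>0$. The generalized eigenspaces
with $|\lambda|>\epsilon$ span a finite-dimensional space. It is the range of
a bounded projection $Q$ commuting with $P$ such that $P(I-Q)$ has spectral
radius less than $\epsilon$.
\item[\textbf{(F2)}] \emph{The structure $\Ran$ is o-minimal} \cite{vdD86}.
\item[\textbf{(F3)}] \emph{Cell decomposition} \cite[Chapter~3]{vdD98}. Given
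finitely many definable subsets of $\RR^m$ in an o-minimal structure, there is
a decomposition of $\RR^m$ into finitely many definable cells such that each
given set is a union of cells. A cell is homeomorphic to a point or an open
box, and is either open in $\RR^m$ or Lebesgue null. If the first few
coordinates are fixed, the nonempty fibers of the cells again form a cell
decomposition.
\end{itemize}

\section{The Semantic Characterization Theorem}\label{sec:sct}

\begin{remark}[What the original theorem claims]
Under (A1)--(A5), \cite[Theorem~3.2]{Wyss} makes the following claims.
\begin{itemize}
\item[\textbf{(S1)}] For some $r$ and $\epsilon>0$ one has
$|\lambda_r|>\epsilon\gg|\lambda_{r+1}|$, and the $r$ basins form a
measurable partition with $\mu$-null boundaries.
\item[\textbf{(S2)}] The basins are definable in an o-minimal structure and
induce a finite cell decomposition. On each basin, $T$ (or $K$) is
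semialgebraic.
\item[\textbf{(S3)}] The basins agree with a definable partition up to null
sets, and spectral collapse of $P$ is equivalent to definable tameness of
$(\MM,T)$.
\end{itemize}
It concludes that the machine is functionally equivalent to a discrete system
of rank $r$. The symbol $\gg$ is not defined there. Part~(a) below refutes the
theorem however that symbol is read, and however $r$ and the weights are
chosen.
\end{remark}

\begin{theorem}[Failure of the SCT]\label{thm:false}
Let $0<\eta<1/2$. Each of the following occurs for a stochastic CSM on an
interval or a square that satisfies \textup{(A1)--(A5)} and has a positive
continuous transition density.
\begin{enumerate}
\item[\textbf{(a)}] \textup{(\textbf{Wild dynamics})}
$T$ is $C^\infty$ and $|\lambda_2|\le\eta$. Every finite partition of $\MM$
has a part on which neither $T$ nor $K$ is definable in any o-minimal
structure. Here $K$ may be given by its density or its distribution function.
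\item[\textbf{(b)}] \textup{(\textbf{Tame dynamics, wild basins})}
$T$ and $O$ are affine and the density is semialgebraic. The nonzero
eigenvalues are $1$ and some $\lambda\in(1-\eta,1)$, both simple. For every
$c\in(0,\infty)^2$, either $\BB_2(c)$ is empty, or neither basin agrees up to a
$\mu$-null set with a set definable in any o-minimal structure. The second
alternative holds when the eigenfunctions are scaled to unit $L^2$ norm.
\item[\textbf{(c)}] \textup{(\textbf{No large gap})}
$T$ and $O$ are affine, \textup{(A6)} holds, and
$|\lambda_{r+1}|\ge(1-\eta)|\lambda_r|>0$ for every $r$.
\end{enumerate}
\end{theorem}

For a finite Borel partition $\DD$ of $\MM$, let $E_\DD$ be conditional
expectation on $\DD$ under $\mu$, and put $P_\DD=E_\DD PE_\DD$. On functions
constant on each part, $P_\DD$ is the operator of a finite Markov chain. Its
states are the parts of positive measure, and it moves from $D$ to $D'$ with
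probability $\mu(D)^{-1}\int_DK(s,D')\,\mu(ds)$. The \emph{mesh} of $\DD$ is
the largest diameter of a part.

\begin{theorem}[Corrected SCT]\label{thm:true}
Let a CSM satisfy \textup{(A1)--(A5)}. Take any $\epsilon\in(0,1)$ that is not
the modulus of an eigenvalue.
\begin{enumerate}
\item[\textbf{(i)}] \textup{(\textbf{Spectral collapse})}
There is a finite $r\ge1$ with $|\lambda_r|>\epsilon>|\lambda_{r+1}|$. The
spectral projection $Q$ for $\lambda_1,\dots,\lambda_r$ has finite rank, and
\[
\|P^n-P^nQ\|=o(\epsilon^n)\qquad(n\to\infty).
\]
The $r$ basins form a Borel partition, and $\mu(Z(c))=0$ for Lebesgue-almost
every $c$. If $\phi_1,\dots,\phi_r$ are continuous, the boundaries of the
basins lie in $Z(c)$.
\item[\textbf{(ii)}] \textup{(\textbf{Logical tameness})}
Assume also \textup{(A6)}. For every $c$, the basins are definable in $\Ran$
and have $\mu$-null boundaries. They are unions of cells in a decomposition
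whose size is bounded independently of $c$.
\item[\textbf{(iii)}] \textup{(\textbf{Finite abstraction})}
$\|P-P_\DD\|\to0$ as the mesh of $\DD$ tends to $0$. Given
\textup{(A1)--(A4)}, this property is equivalent to \textup{(A5)}. If
$|\lambda_2|<1$, then even $\sup_{n\ge1}\|P^n-P_\DD^n\|\to0$. Under
\textup{(A6)}, one can use partitions into definable cells that refine the
basins and any given finite $\Ran$-definable partition.
\end{enumerate}
\end{theorem}

The next three subsections prove the three parts of Theorem~\ref{thm:true} in
order. Theorem~\ref{thm:false} is proved in Section~\ref{sec:counter}, which
does not depend on them.

\subsection{Spectral Collapse from Compactness}

The point to prove is that ties are rare. We fix the state and vary the
weights.

\begin{proof}[Proof of Theorem~\ref{thm:true}(i)]
Fact (F1) gives $r$ and $Q$. The spectral radius formula for $P(I-Q)$ gives
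the estimate. The basins are Borel because they are defined by finitely many
inequalities between Borel functions.

Fix $s$. Since $\phi_1=1$, the maximum of the numbers $c_j|\phi_j(s)|$ is
positive. So $s\in Z(c)$ forces $c_i|\phi_i(s)|=c_j|\phi_j(s)|>0$ for some
$i\ne j$, which confines $c$ to finitely many hyperplanes. By Fubini's theorem,
$\int\mu(Z(c))\,dc=0$.

Finally, if the $\phi_j$ are continuous and one index is the strict maximizer
at $s$, then it remains so near $s$. Hence $s$ is not a boundary point.
\end{proof}

\subsection{Logical Tameness from Analyticity}

An eigenfunction with nonzero eigenvalue lies in the range of $P$, and under
(A6) everything in that range is analytic.

\begin{proof}[Proof of Theorem~\ref{thm:true}(ii)]
The function $H|\phi_j|$ is $\mu$-integrable. By dominated convergence and
Morera's theorem, the formula
\[
\phi_j(s)=\lambda_j^{-1}\int_\MM h(s,t)\,\phi_j(t)\,\mu(dt)
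\]
therefore extends $\phi_j$ holomorphically to $\Omega$. Cover $\MM$ by finitely
many closed cubes in $\Omega\cap\RR^d$. The real and imaginary parts of
$\phi_j$ are analytic near each cube, so $|\phi_j|$ is $\Ran$-definable on
$\MM$.

It follows that the $r$ sets $\{(c,s):s\in\BB_i(c)\}\subseteq\RR^{r+d}$ are
definable. By (F2) and (F3) they are unions of cells in a decomposition with,
say, $N$ cells. Fixing $c$ gives a decomposition of $\RR^d$ into at most $N$
cells, in which each basin is a union of cells. An open cell that meets $\MM$
lies in a single basin, so it contains no boundary point. The other cells are
Lebesgue null, and $\mu\ll\nu$.
\end{proof}

\subsection{Equivalence of Compactness and Finite Abstraction}

Compactness does not characterize definability, but it does characterize
approximation by finite chains. The proof is the standard one for Galerkin
approximation.

\begin{proof}[Proof of Theorem~\ref{thm:true}(iii)]
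Write $E=E_\DD$ and let the mesh tend to $0$. Then $Ef\to f$ for continuous
$f$, by uniform continuity. Since $\|E\|\le1$, the convergence extends to all
of $L^2(\mu)$ and is uniform on compact subsets. Both $P$ and $P^*$ are
compact, so
\[
\|P-EPE\|\le\|(I-E)P\|+\|(I-E)P^*\|\longrightarrow0 .
\]
Conversely, a norm limit of finite-rank operators is compact.

Suppose $|\lambda_2|<1$, and let $L^2_0$ be the space of mean-zero functions.
The contractions $P$ and $P_\DD$ fix constants and preserve $L^2_0$, and $P$
has spectral radius less than $1$ there. Given $\delta>0$, choose $m$ with
$\|P^m|_{L^2_0}\|<\delta$, and take $\DD$ so fine that
$\|P-P_\DD\|<\delta/m$. Telescoping gives $\|P^n-P_\DD^n\|<\delta$ for
$n\le m$. For $n>m$,
\[
\|P^n-P_\DD^n\|\le\|P^m|_{L^2_0}\|+\|P_\DD^m|_{L^2_0}\|<3\delta .
\]

For the last assertion, apply (F3) to the basins, the given partition, and
finitely many small cubes covering $\MM$.
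\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Setup}

One lemma checks the assumptions for all of our examples.

\begin{lemma}[Positive densities are admissible]\label{lem:realize}
Let $\MM\subset\RR^d$ be a closed box and $0<\kappa<1$. Let
$k:\MM^2\to[\kappa,1/\kappa]$ be Borel, with $\int k(s,t)\,\nu(dt)=1$ for all
$s$. The kernel $K(s,dt)=k(s,t)\,\nu(dt)$ comes from a CSM with affine $T$ and
$O$ that satisfies \textup{(A1)--(A3)}. Every CSM with this kernel satisfies
\textup{(A4)}, \textup{(A5)} and $|\lambda_2|\le1-\kappa$. If also
$\int k(s,t)\,\nu(ds)=1$ for all $t$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
Take $d+1$ tokens and an affine injection $O:\MM\to\dist(\XX)$. Put
$\UU=O(\MM)$ and $T(s,u)=O^{-1}(u)$. On input $O(s)$, let $\Delta$ return
$O(t)$ with $t$ drawn from $K(s,\cdot)$. On other inputs let it return a fixed
control. With any initial state, this is the required machine.

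The rest is Doeblin's argument. Write $K=\kappa\nu+(1-\kappa)K'$, where $K'$
is a Markov kernel. Then $K$ contracts total variation distance by the factor
$1-\kappa$. So every initial law converges geometrically to a unique stationary
law $\mu$. Its density $\rho(t)=\int k(s,t)\,\mu(ds)$ lies in
$[\kappa,1/\kappa]$. This gives (A4), and uniqueness gives the last assertion.
Relative to $\mu$, the operator $P$ has the bounded kernel $k(s,t)/\rho(t)$.
Hence $P$ is Hilbert--Schmidt, which gives (A5), and the $\phi_j$ are bounded.
On bounded functions modulo constants, $P$ has norm at most $1-\kappa$, so
$|\lambda_2|\le1-\kappa$.
\end{proof}

If $k$ is continuous, so is $k/\rho$. The machines of Theorem~\ref{thm:false}
therefore also meet the stronger conditions of \cite[Assumption~A.1]{Wyss}:
they are Feller, obey a Doeblin bound, and have a continuous density relative
to $\mu$.

\subsection{Wild Dynamics}

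\begin{proof}[Proof of Theorem~\ref{thm:false}(a)]
Take two tokens and identify $\MM=\UU=\dist(\XX)=[0,1]$. Let $O$ be the
identity, and let $\Delta$ return a uniformly distributed control. Put
\[
T(s,u)=u+u(1-u)g(s),\qquad g(s)=\eta\,e^{-1/s}\sin(1/s),\quad g(0)=0 .
\]
The map $T$ is $C^\infty$, and $\partial_uT=1+(1-2u)g(s)$ lies in
$[1-\eta,1+\eta]$. So $T(s,\cdot)$ is an increasing diffeomorphism of $[0,1]$,
and (A1)--(A3) hold. The transition density is continuous and satisfies
$k(s,T(s,u))=1/\partial_uT(s,u)$. Lemma~\ref{lem:realize} applies with
$\kappa=1-\eta$.

Each of the conditions
\[
T(s,\tfrac12)<\tfrac12,\qquad k(s,0)>1,\qquad K(s,[0,\tfrac12])>\tfrac12
\]
is equivalent to $g(s)<0$. Suppose that on each part of a finite partition,
$T$ or $K$ were definable in some o-minimal structure. Then $\{g<0\}$ would
meet each part in a finite union of points and intervals. But $\{g<0\}$ has
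infinitely many components.
\end{proof}

\subsection{Tame Dynamics with Wild Basins}

We first build an integral operator that moves a bump about halfway to the
origin. An alternating sum of the successive bumps then becomes part of an
eigenfunction.

\begin{proof}[Proof of Theorem~\ref{thm:false}(b)]
Choose an odd positive integer $p$ and $a\in(0,1)$ such that
$\lambda:=ap/(p+2)>1-\eta$. Put $\gamma=2/p$.

\medskip\noindent\textbf{Step 1: Disjoint bumps.}
For $x,v\in[0,1]$ let
\[
b(x,v)=\max\{0,\ (v-2x)(2x+xv-v)\}.
\]
The two factors have sum $xv\in[0,1]$. So $b\le1/4$, and $b>0$ exactly when
both factors are positive. Thus $b$ vanishes on the axes, and for $x,v>0$,
\begin{equation}\label{eq:support}
b(x,v)>0\iff \frac2v<\frac1x<\frac2v+1 .
\end{equation}
Extend $b$ to $[-1,1]^2$ so that it is odd in each variable. It remains
continuous and semialgebraic. On the space $W$ of continuous odd functions on
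$[-1,1]$, define
\[
(Vf)(x)=\int_0^1b(x,v)f(v)\,dv,\qquad q_1=b(\cdot,1),\qquad q_{n+1}=Vq_n .
\]
On $(0,1]$ we have $0\le q_n\le4^{-n}$, and $q_n$ is positive exactly on
\[
J_n=\{x:\ 2^n<1/x<2^{n+1}-1\}.
\]
For $n=1$ this is \eqref{eq:support} with $v=1$. Inductively, $q_{n+1}(x)>0$
exactly when $b(x,v)>0$ for some $v\in J_n$. By \eqref{eq:support} this means
$2^{n+1}<1/x<2^{n+2}-1$.

The intervals $J_n$ are disjoint and decrease to $0$. Since $\gamma\le2$, the
series $\psi=\sum_{n\ge1}(-\gamma)^{n-1}q_n$ converges uniformly, and
\begin{equation}\label{eq:psi}
\psi\in W,\qquad|\psi|\le\tfrac14,\qquad\psi=q_1-\gamma V\psi,\qquad
(-1)^{n-1}\psi>0\ \text{ on }J_n .
\end{equation}

\medskip\noindent\textbf{Step 2: The machine.}
Let $\MM=[-1,1]^2$, $\theta(y)=y^{1/p}$ and $\zeta=1-\theta^2$. Define
\[
k\bigl((x,y),(v,w)\bigr)=1+a\Bigl[\theta(y)\theta(w)
+\zeta(y)\,b(x,1)\,\theta(w)-\zeta(y)\,b(x,v)\Bigr].
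\]
This function is continuous and semialgebraic. The bracket has modulus at most
$|\theta(y)|+\frac12(1-\theta(y)^2)\le1$, so $1-a\le k\le1+a$. Each term in the
bracket is odd in one of $x,y$, and also in one of $v,w$. Hence $k$ has
$\nu$-integral $1$ in each of its two arguments. Lemma~\ref{lem:realize} gives
a CSM with affine $T$ and $O$ that satisfies (A1)--(A5), with $\mu=\nu$.

\medskip\noindent\textbf{Step 3: The spectrum.}
Regard $\theta$ and $\zeta$ as functions of $y$, and elements of $W$ as
functions of $x$. We have $a\int\theta^2\,d\nu=\lambda$ and
$a\int\zeta\,d\nu=\lambda\gamma$. Dropping the terms that vanish by oddness
gives
\begin{equation}\label{eq:action}
P\theta=\lambda(\theta+\zeta q_1),\qquad
P(\zeta f)=-\lambda\gamma\,\zeta\,Vf\quad(f\in W).
\end{equation}
By \eqref{eq:psi}, the function
\[
\phi(x,y)=\theta(y)+\zeta(y)\psi(x)
\]
satisfies $P\phi=\lambda\phi$ and $|\phi|\le1$.

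The formula for $k$ shows that the range of $P$ lies in
$\mathbb C1\oplus\mathbb C\phi\oplus\zeta W$. The sum is direct, as one sees
at $y=\pm1$, and each summand is invariant. By \eqref{eq:support}, $V^nf$
vanishes for $|x|\ge2^{-n}$, so $V$ has no nonzero eigenvalue. Every
generalized eigenfunction of $P$ with nonzero eigenvalue lies in the range of
$P$. Hence $1$ and $\lambda$ are the only nonzero eigenvalues, and both are
simple. We take $\phi_2=\phi$.

\medskip\noindent\textbf{Step 4: The basins.}
Put $\tau=c_1/c_2$, so that $\BB_2(c)=\{|\phi|>\tau\}$. This set is empty if
$\tau\ge1$. Scaling to unit $L^2$ norm gives $\tau=\|\phi\|_2<1$.

Let $\tau<1$. On the line $y=\tau^p$ we have $\phi=\tau+(1-\tau^2)\psi(x)$,
and $\psi(x)\to0$ as $x\to0$. So for all large $n$, on the segment
$I_n=J_n\times\{\tau^p\}$,
\[
|\phi|>\tau\ \text{ if $n$ is odd},\qquad|\phi|<\tau\ \text{ if $n$ is even}.
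\]
Suppose that $A\subseteq\MM$ is definable in an o-minimal structure and differs
from $\BB_2(c)$ by a null set. The closure $A'$ of its interior is also
definable.

Near a point where $|\phi|<\tau$, the set $A$ is null and so has no interior.
Such a point is not in $A'$. Every disc around a point where $|\phi|>\tau$
meets $A$ in a definable set of positive measure, which has interior by (F3).
Such a point is in $A'$. Thus, for large $n$, the set $A'$ contains $I_n$ when
$n$ is odd and misses it when $n$ is even. The definable set
$\{x:(x,\tau^p)\in A'\}$ then has infinitely many components, a contradiction.
The claim for $\BB_1(c)$ follows by taking complements in $\MM$.
\end{proof}

\paragraph{Interpretation.}
For small $\eta$, the only large gap in this spectrum is at $r=2$, and it is as
large as possible, since $\lambda_3=0$. The only spectral partition that is
definable is the trivial one, in which one basin is all of $\MM$.

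\begin{remark}[Two simpler variants]\label{rem:variants}
Let $\phi$ be a nonzero real Borel function on a box, with mean zero and
$|\phi|\le1$. For $0<a<1$, the density $1+a\phi(s)\phi(t)$ is admissible by
Lemma~\ref{lem:realize}. Its nonzero eigenvalues are $1$ and $a\|\phi\|_2^2$,
with eigenfunctions $1$ and $\phi$.

On the square, take $\phi=y+\frac14(1-y^2)e^{-1/x^2}\sin(1/x)$. The argument of
Step~4 shows that a symmetric $C^\infty$ density does not give definable basins
either.

On $[-1,1]$, take $\phi=\frac12\operatorname{sgn}(s)(1+\mathbf 1_D(s))$, where
$D=-D$ is Borel and both $D$ and its complement meet every subinterval in
positive measure. Up to null sets, any nontrivial pair of basins consists of
$D$ and its complement. Their boundary is all of $\MM$.
\end{remark}

\subsection{No Large Gap}

\begin{proof}[Proof of Theorem~\ref{thm:false}(c)]
Let $\MM=[0,1]$ and $q=1-\eta$. Apply Lemma~\ref{lem:realize} to the Poisson
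kernel
\[
k(s,t)=\sum_{n\in\mathbb Z}q^{|n|}e^{2\pi in(s-t)}
=\frac{1-q^2}{1-2q\cos2\pi(s-t)+q^2}.
\]
Here $\mu=\nu$, and $k$ is bounded and holomorphic for $s$ in a thin strip
around $\RR$. So (A6) holds. The functions $e^{2\pi ins}$ form an orthonormal
eigenbasis, and the eigenvalues are $1,q,q,q^2,q^2,\dots$
\end{proof}

\subsection{Summary}

Part (a) of Theorem~\ref{thm:false} refutes the semialgebraicity claim in
(S2), and the implication from collapse to tameness in (S3). Part (b) refutes
the definability claims in (S2) and (S3) for nontrivial partitions, even when
the machine is semialgebraic. Part (c) refutes (S1), and the reverse
implication in (S3), if $\gg$ means separation by any fixed factor greater
than~$1$.

The examples also explain the other qualifications in Theorem~\ref{thm:true}.
In part (c), equal weights give $Z(c)=\MM$ for $r\ge2$, so some weights must be
excluded in (i). By Remark~\ref{rem:variants}, the boundary statement in (i)
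fails without continuity. In part (c) every $P^n$ has infinite rank, so the
approximation in (iii) cannot be made exact.

\section{Related Work}\label{sec:related}

\subsection{The Original Argument}

The framework, the basins and the proposal to study them through o-minimality
are due to Wyss \cite{Wyss}, who also invokes $\Ran$. We know of no other
proposed proof of the SCT and of no earlier refutation.

Our examples locate two errors in that argument. Proposition~3.8 of
\cite{Wyss} treats a $C^1$ map as analytic, and it is contradicted by
Theorem~\ref{thm:false}(a). Lemma~3.9 treats a limit of definable iterates as
definable, and it is contradicted by Theorem~\ref{thm:false}(b).

\subsection{O-Minimality and Integration}

Cluckers and Miller \cite[Theorem~1.3]{CM} proved that sums of products of
globally subanalytic functions and their logarithms are stable under
integration. Such functions are definable in the o-minimal structure
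$\RR_{\mathrm{an},\exp}$ \cite{DMM}. In our main example, \eqref{eq:action}
gives
\[
\lambda^{-n}P^n\theta=\theta+\zeta\sum_{j=1}^n(-\gamma)^{j-1}q_j .
\]
So all these iterates are definable in one structure, and they converge
uniformly to $\phi$, which is definable in none. The idea of producing
oscillation from a rescaled argument comes from the equation
$y'(x)=ay(\lambda x)+by(x)$, studied by Kato and McLeod \cite{KM}.

\subsection{Transfer Operators and Finite Approximation}

Dividing a state space by leading eigenfunctions is a standard method in the
study of almost invariant sets; see Dellnitz and Junge \cite{DJ} and Deuflhard,
Huisinga, Fischer and Sch\"utte \cite{DHFS}. The chain $P_\DD$ is Ulam's
discretization \cite{Ulam}, and compactness is used to prove its convergence in
\cite{DJ}. We claim no novelty for that argument or for the decay estimate in
Theorem~\ref{thm:true}(i). For Doeblin's argument see \cite[Chapter~16]{MT}.
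Colbrook, Moldenhauer, Philipp, Schaller and Worthmann \cite{CMPSW} study
compactness of Koopman operators systematically. Their results cover the
deterministic case of Appendix~\ref{app:tokens}.

\section{Discussion}\label{sec:discussion}

\paragraph{Where tameness comes from.}
Compactness makes the number of dominant modes finite, but it does not control
their level sets. In Theorem~\ref{thm:true} that control comes from analyticity
of the density. Neither smoothness nor semialgebraicity can replace it. We do
not claim that (A6) is necessary for any particular machine.

\paragraph{What this says about language models.}
The corrected theorem covers analytic networks with continuous noise, as in
Example~\ref{ex:gauss}. It does not cover ordinary token sampling, which
already falls outside (A1)--(A5) by Proposition~\ref{prop:tokens}. Where the
theorem does apply, the finite model is approximate, and its number of states
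depends on the accuracy required and may exceed $r$.

\appendix
\section{Compactness and Discrete Decoding}\label{app:tokens}

Appendix~A of \cite{Wyss} argues that any amount of exploration in decoding
makes $P$ compact. For one-hot token controls this is incompatible with (A4).

\begin{proposition}[Limits of the compactness assumption]\label{prop:tokens}
Assume \textup{(A1)--(A4)}. For a deterministic machine, $P$ is compact if and
only if $\mu$ has finite support. For a stochastic machine with a finite
control set, $P$ is never compact.
\end{proposition}

\begin{proof}
In the deterministic case, invariance of $\mu$ makes $P$ an isometry. So $P$ is
compact exactly when $L^2(\mu)$ is finite-dimensional, that is, when $\mu$ has
finite support.

In the stochastic case $\mu\ll\nu$ has no atoms. Partition $\MM$ into Borel
sets $A_1,\dots,A_n$ of measure $1/n$. For each $s$, the probability vector
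$(K(s,A_j))_j$ has at most $|\UU|$ nonzero entries, so
$\sum_jK(s,A_j)^2\ge1/|\UU|$. Integrating in $s$, we find $j$ such that the unit
vector $f_n=\sqrt n\,\mathbf 1_{A_j}$ satisfies $\|Pf_n\|_2^2\ge1/|\UU|$. But
$f_n$ vanishes outside a set of measure $1/n$, so $f_n\to0$ weakly. If $P$ were
compact, we would have $\|Pf_n\|_2\to0$.
\end{proof}

\end{document}
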